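# No Polynomial Gain from a Margin for Norm-Stable Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PAC-Bayes bound of Lever, Laviolette and Shawe-Taylor for RKHS regularization uses one property of the learner: deleting an example moves its output by at most $c$ in norm. At margin $\rho$ such bounds contain an additive term of order $c/\rho$, although in expectation no such term is needed once $\rho\ge 2c$. We show that stability alone cannot improve this term by any power of the sample size $m$. For $1\le\rho/c\le m^{1/2-o(1)}$ we construct a stable algorithm which, with probability tending to one, leaves no input inside the margin and still has generalization gap at least $m^{-o(1)}c/\rho$. The algorithm is not an SVM. Some vanishing factor is unavoidable: for fixed $\rho/c>1$, the risk of every stable algorithm exceeds its empirical margin risk by $O(\ln\ln m/\ln m)$ at constant confidence.

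## 1 Introduction

Our starting point is the last section of Lever et al. (2010). There the posterior is a Gaussian process centred on a regularized kernel machine, and the prior is centred on the expectation of that machine. The divergence between them contributes a term of order $\gamma/(\eta^2m^2)$ to the bound, where $\gamma$ is the inverse variance and $\eta$ the regularization parameter. The authors point out that, under a margin assumption, the bound transfers to the mean classifier. Their proof uses only the fact that one example moves the solution by $c=O(1/(\eta m))$ in norm. At margin $\rho$ one takes $\gamma$ of order roughly $\rho^{-2}$, and the risk bound acquires an additive term of order roughly $c/\rho$. If the usual SVM parameter $C=1/(2\eta m)$ and the margin are held fixed, this term does not decay with $m$.

There is good reason to suspect that a margin makes the term unnecessary. For $\rho\ge2c$, the expected risk is at most the expected empirical margin risk, with no remainder. Moreover, if no input lies inside the margin, then deleting an example changes no prediction, and the leave-one-out error equals the training error. One might therefore hope to replace $c/\rho$ by $m^{-1/2}$, or at least to gain a power of $m$.

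Our main result is that this is impossible for stable algorithms in general. For $1\le\rho/c\le m^{1/2-o(1)}$, a stable algorithm can have an empty margin and a gap of $m^{-o(1)}c/\rho$ with probability tending to one (Theorem 2). So the term $\gamma/(\eta^2m^2)$ persists, up to a factor $m^{o(1)}$, even when the Gibbs classifier almost never disagrees with its mean (Corollary 1). For $\rho/c\le m^{1/4-o(1)}$, a gap of $m^{-o(1)}(c/\rho)^2$ is produced by Tikhonov regularization of a convex Lipschitz loss (Theorem 3). That loss is not a function of the prediction alone, and we claim no lower bound for the SVM itself.

The last section shows that the factor $m^{-o(1)}$ cannot be replaced by a constant. For each fixed ratio $\rho/c>1$, every stable algorithm gains a factor $O(\ln\ln m/\ln m)$ at constant confidence (Theorem 4). The worst-case remainder therefore tends to zero, but more slowly than every power of $m$.

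We turn to earlier work. The stability of regularized kernel machines is due to Bousquet and Elisseeff (2002). Paying for an example's own influence by a shift of the margin, in expectation, goes back at least to Jaakkola and Haussler (1999). The closest upper bounds are those of Liu et al. (2017) and Rivasplata et al. (2018), who treat arbitrary norm-stable algorithms; see also Maurer (2024). These bounds keep an additive stability term. So do those of Feldman and Vondrák (2019), Bousquet et al. (2020) and Nguyen-Cung and Nguyen (2026).

The lower bounds of Bousquet et al. (2020) and Dewasurendra (2026) concern the weaker notion of uniform stability and grant the empirical side no extra margin. The margin lower bounds of Grønlund et al. (2020) impose no stability. We know of no earlier lower bound of the present order for norm-stable algorithms with an empty margin.

The construction borrows two ideas. One is the use of exponential clocks to make many rounding decisions together (Buchbinder et al., 2013; Miller et al., 2013), which is related to the foams of Kindler et al. (2008). The other is the use of one prime for each case to be excluded, as in Haight's (1973) sets with many differences and few sums.

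## 2 Preliminaries

Let $\mathcal S=\{(X_i,Y_i)\}_{i=1}^m$ be drawn i.i.d. from a distribution $D$ on $\mathcal X\times\{-1,+1\}$. Let $\mathcal H$ be a separable RKHS whose kernel satisfies $K(x,x)\le1$. An *algorithm* is a measurable map $\mathcal S\mapsto h_{\mathcal S}\in\mathcal H$ on finite samples which ignores their order. We write $\mathcal S\setminus i$ for the sample without its $i$th example.

**Definition 1.** *An algorithm is $c$-stable if $\|h_{\mathcal S}-h_{\mathcal S\setminus i}\|_{\mathcal H}\le c$ for all $\mathcal S$ and $i$.*

Replacing an example then moves the output by at most $2c$. With $c=\alpha/(2\eta m)$, this is the estimate that Lever et al. (2010, Lemma 4) obtain for an $\alpha$-admissible loss.

We study the excess of the risk over the empirical margin risk,

$$\Delta_\rho(\mathcal S):=\mathbb P_{(X,Y)\sim D}\big(Yh_{\mathcal S}(X)\le0\big)-\frac1m\big|\{i:Y_ih_{\mathcal S}(X_i)\le\rho\}\big|.$$

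Let $G_Q$ be the Gibbs classifier given by the Gaussian process with mean $h_{\mathcal S}$ and covariance $K/\gamma$. Its true and empirical classification risks are $\mathrm{risk}(G_Q)$ and $\widehat{\mathrm{risk}}_{\mathcal S}(G_Q)$. We write $\mathrm{kl}$ for the relative entropy between Bernoulli distributions. The following known bounds serve only for comparison.

**Theorem 1.** *(Lever et al., 2010, Theorem 6; Liu et al., 2017, Corollary 1) For a $c$-stable algorithm, with probability at least $1-\delta$,*

$$\mathrm{kl}\big(\widehat{\mathrm{risk}}_{\mathcal S}(G_Q),\mathrm{risk}(G_Q)\big)\le8\gamma c^2\ln\frac8\delta+\frac1m\ln\frac{4\sqrt m}{\delta},\tag{1}$$

*and with probability at least $1-2\delta$,*

$$\Delta_\rho(\mathcal S)\le\frac{4c}{\rho}\sqrt{2\ln\frac2\delta}+\sqrt{\frac{\ln(1/\delta)}{2m}}.\tag{2}$$

Inequality (1) was stated for regularized loss minimization, but its proof needs only stability. Inequality (2) is the cited corollary applied to the ramp loss.

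In contrast, $\mathbb E\Delta_\rho\le0$ whenever $\rho\ge2c$. Indeed, a misclassified test example has margin at most $2c$ after it is substituted for $(X_1,Y_1)$, and the new sample has the same law as $\mathcal S$. Any lower bound must therefore concentrate the margin errors on a rare set of samples.

## 3 A Stable Map That Clears the Margin

We want to perturb a vector of real values, in a Lipschitz manner, so that usually none of them is close to zero. A value has to pass through zero to change sign, so these passages must be synchronized. Moving $N$ orthogonal inputs together costs a factor $\sqrt N$ in norm. We instead place the inputs at the leaves of a tree, with a kernel under which a whole subtree can be shifted cheaply. Each node synchronizes only its children. While a node is changing its decision, its leaves are displaced by a few uncontrolled offsets, and its parent must absorb all of them with one shift.

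### 3.1 Absorbing Several Offsets with One Shift

Fix an integer $J\ge2$ and put $n:=J^2+1$ and $g:=n^2$. Index the $g^J$ smallest primes exceeding $4J+4$ as $p_\tau$, for words $\tau\in\{1,\dots,g\}^J$. Let $q$ be their product. The $i$th prime is at most $2^i$, and $g\le J^5$, so

$$2^g\le q\le\exp(2J^{10J}).\tag{3}$$

For a word $\omega$ of length at most $J$, let $q_\omega$ be the product of the $p_\tau$ over all $\tau$ beginning with $\omega$. Define

$$T_j:=\bigcup_{|\omega|=j}q_\omega\mathbb Z,\qquad 0\le j\le J.$$

**Lemma 1.** *The set $T_J$ does not meet the interval $(0,4J+4)$. For $1\le j\le J$ and any integers $e_1,\dots,e_g$, there is $y\in\{0,\dots,q-1\}$ such that $T_{j-1}+e_i+y\subseteq T_j$ for every $i$.*

*Proof.* Each element of $T_J$ is a multiple of a prime exceeding $4J+4$, which gives the first claim. For the second, use the Chinese remainder theorem to choose $y\equiv-e_{\tau_j}\pmod{p_\tau}$ for all $\tau$. If $|\omega|=j-1$ and $t\in q_\omega\mathbb Z$, then $p_\tau$ divides $t+e_i+y$ whenever $\tau$ begins with $\omega i$. Hence $t+e_i+y\in q_{\omega i}\mathbb Z$. □

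### 3.2 Moving between Decisions with Few Offsets

A node with $B$ children chooses among *candidates* $a\in\{0,\dots,q-1\}^B$, where $a_b$ is the shift proposed for child $b$. Given real scores $\sigma_a$, call $a$ *active* if $\sigma_a\ge\max_{a'}\sigma_{a'}-q$. The shift actually applied to child $b$ is

$$\theta_b:=q\Big[\max_a\big(\sigma_a+(1+\tfrac1q)a_b\big)-\max_a\big(\sigma_a+a_b\big)\Big].\tag{4}$$

The point of this rule is that the number of offsets it creates does not depend on $B$ or $q$.

**Lemma 2.** *We have $0\le\theta_b<q$. If every score changes by at most $\epsilon$, then $\theta_b$ changes by at most $2q\epsilon$. If $k$ candidates are active, there is a set $E$ of at most $k^2$ reals such that, for every $b$, some active $a$ satisfies $\theta_b-a_b\in E$. When $k=1$ we may take $E=\{0\}$.*

*Proof.* The first two claims are immediate from (4). Let $a'$ attain the first maximum and $a$ the second. Both are active, because $(1+1/q)(q-1)<q$. Put $t:=\sigma_a-\sigma_{a'}$ and $d:=a'_b-a_b$. Optimality of $a$ and of $a'$ gives

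$$d\le t\le(1+1/q)d<d+1,$$

so $d=\lfloor t\rfloor$. Substituting in (4),

$$\theta_b-a_b=(q+1)\lfloor t\rfloor-qt.$$

The right side depends only on the ordered pair $(a,a')$, and it vanishes when $a=a'$. □

### 3.3 The Construction on a Tree

Let $R\ge q$ be an integer and put $B:=R^J$. Let $\mathcal X$ be the set of leaves of the complete $B$-ary tree of height $J$, so that $N:=|\mathcal X|=R^{J^2}$. We count a node among its own ancestors and use the kernel

$$K(x,x'):=\frac{\text{number of common ancestors of }x\text{ and }x'}{J+1}.$$

Then $K(x,x)=1$. The feature vector of $x$ is the normalized indicator of its ancestors, so

$$h(x)=\sum_{\nu\text{ ancestor of }x}w_\nu\quad\Longrightarrow\quad\|h\|_{\mathcal H}\le\sqrt{J+1}\,\|w\|_2.\tag{5}$$

**Lemma 3.** *There is a random map $v\mapsto F_v$ from $\mathbb R^{\mathcal X}$ to $\mathcal H$, every realization of which satisfies, for all $v,v'$ and $x$,*

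- *(a) $|F_v(x)-v_x|\le R^2$;*
- *(b) $\|F_v-F_{v'}\|_{\mathcal H}\le R^{6J}\|v-v'\|_1$;*
- *(c) $\|F_v-F_{v'}\|_{\mathcal H}\le R^{4J}\big(\|v-v'\|_1^{1/2}+\|v-v'\|_2\big)$.*

*Moreover, for each fixed $v$, with probability at least $1-3/R$ we have $|F_v(x)|\ge2$ for all $x\in\mathcal X$.*

*Proof.* Draw independent standard exponential variables $\xi_{\nu,a}$, one for each internal node $\nu$ and candidate $a$. We define, from the leaves upwards, a value $f^\nu(x)$ for each leaf $x$ below $\nu$. At a leaf, $f^x(x):=v_x$. At a node $\nu$ of height $j\ge1$ with children $b$, set

$$\mathrm{cost}_b(y):=\max_{x\text{ below }b}\mathrm{dist}\big(f^b(x)+y,\,T_j\big),\qquad y\in\{0,\dots,q-1\},$$

$$\sigma_a:=-qR\Big(R\sum_b\mathrm{cost}_b(a_b)+\ln\xi_{\nu,a}\Big).$$

Define $\theta_b$ by (4), and put $f^\nu(x):=f^b(x)+\theta_b$ for $x$ below $b$. Finally let

$$F_v(x):=f^{\mathrm{root}}(x)-(2J+2).$$

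Then $|F_v(x)-v_x|\le\max(Jq,2J+2)\le R^2$, which is (a).

*Lipschitz bounds.* Change $v$ to $v'$, and let $d_\nu$ be the sum of $|v_x-v'_x|$ over the leaves below $\nu$. We claim that $f^\nu(x)$ changes by at most $R^{5j}d_\nu$ when $\nu$ has height $j$. This is clear for $j=0$. If it holds at height $j-1$, then every score at $\nu$ changes by at most $qR^2R^{5(j-1)}d_\nu$. By Lemma 2 and $q\le R$, every shift chosen at $\nu$ changes by at most $2R^4R^{5(j-1)}d_\nu$. The claim follows from $1+2R^4\le R^5$.

Thus each of the $B$ shifts chosen at $\nu$ changes by at most $\min(q,R^{5J}d_\nu)$. At each height the $d_\nu$ sum to $d:=\|v-v'\|_1$. The vectors $\theta,\theta'$ of all shifts therefore satisfy both

$$\|\theta-\theta'\|_2^2\le JBR^{10J}d^2\qquad\text{and}\qquad\|\theta-\theta'\|_2^2\le JBqR^{5J}d.$$

By (5),

$$\|F_v-F_{v'}\|_{\mathcal H}\le\sqrt{J+1}\,\big(\|v-v'\|_2+\|\theta-\theta'\|_2\big).$$

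Since $B=R^J$ and $J(J+1)\le R$, the two estimates give (b) and (c).

*A good event.* Fix $v$. Call a candidate *wasteful* if $\mathrm{cost}_b(a_b)>\min_y\mathrm{cost}_b(y)+1$ for some $b$. Let $\mathcal G$ be the event that

1. every internal node has at most $n$ active candidates;
2. the root has exactly one active candidate;
3. no active candidate at any node is wasteful.

Condition on the variables $\xi$ strictly below $\nu$, which fixes the costs at $\nu$. The quantities $\exp(-\sigma_a/(qR))$ are then independent exponential clocks. Their rates are proportional to the product distribution

$$\pi_a\propto\prod_be^{-R\,\mathrm{cost}_b(a_b)}.$$

A candidate is active exactly when its clock is within a factor $e^{1/R}$ of the smallest. The wasteful candidates have total $\pi$-mass at most $Bqe^{-R}$. There are at most $N$ internal nodes, so Lemma 5 of the Appendix gives

$$\mathbb P(\mathcal G^c)\le NR^{-n}+\frac1R+2NBqe^{-R}\le\frac3R.$$

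For the last term we used $R/\ln R\ge\sqrt R\ge2^{g/2}\ge g\ge J^2+J+3$.

*Clearing the margin.* We show that on $\mathcal G$ each node $\nu$ of height $j$ has a set $E_\nu$ of at most $g$ reals with

$$\mathrm{dist}\big(f^\nu(x),\,T_j+E_\nu\big)\le2j\quad\text{for all }x\text{ below }\nu.\tag{6}$$

At a leaf take $E_x=\{v_x\}$, noting that $0\in T_0$. Suppose (6) holds for each child $b$ of $\nu$. Round the elements of $E_b$ to the nearest integers and apply Lemma 1. This gives

$$\min_y\mathrm{cost}_b(y)\le2(j-1)+\tfrac12.$$

No active candidate is wasteful, so $\mathrm{cost}_b(a_b)\le2j$ for every active $a$ and every $b$. Let $E_\nu$ be the set from Lemma 2, which has at most $n^2=g$ elements. For $x$ below $b$ we have $f^\nu(x)=f^b(x)+a_b+e$ with $a$ active and $e\in E_\nu$. This proves (6).

At the root $E_\nu=\{0\}$, so every $f^{\mathrm{root}}(x)$ is within $2J$ of $T_J$. By Lemma 1 it lies outside $(2J,2J+4)$, which means $|F_v(x)|\ge2$. □

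## 4 Lower Bounds under a Margin

For large $m$ we choose

$$J:=\Big\lfloor\frac{\ln\ln m}{11\ln\ln\ln m}\Big\rfloor,\qquad R:=\big\lceil m^{1/J^2}\big\rceil,\qquad\Lambda_m:=64R^{8J+4}.$$

By (3), $\ln q\le2(\ln m)^{10/11}$, while $\ln R\ge\ln m/(\ln\ln m)^2$. Hence there is an absolute constant $m_0$ such that, for $m\ge m_0$, we have $J\ge2$, $R\ge q$ and $17/R\le e^{-\sqrt{\ln m}}$. Also $m\le N\le2^{J^2}m\le Rm$, and

$$\Lambda_m=m^{O(\ln\ln\ln m/\ln\ln m)}=m^{o(1)}.$$

Throughout this section $m\ge m_0$, and $\mathcal X$ and $K$ are as in Section 3.3.

### 4.1 Stable Algorithms

Our algorithms see the sample only through its signed counts $\chi\in\mathbb Z^{\mathcal X}$, where $\chi_x:=\sum_{i:X_i=x}Y_i$.

**Lemma 4.** *Let $\rho>0$ and $1\le V\le\sqrt m/R^3$. There are a distribution $D$ and a realization of $F$ such that the algorithm $h_{\mathcal S}:=\rho F_{\chi/V}$ satisfies, with probability at least $1-17/R$,*

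$$\min_{x\in\mathcal X}|h_{\mathcal S}(x)|\ge2\rho\qquad\text{and}\qquad\Delta_\rho(\mathcal S)\ge\frac1{4VR^4}.$$

*Proof.* Put $r:=VR^2$ and $M:=\lfloor m/(rR)^2\rfloor$, so that $1\le M\le N$. Under $D$, let $X$ be uniform on $M$ fixed leaves and let $Y$ be an independent uniform sign. By Lemma 3 and Fubini's theorem, some realization of $F$ gives the first conclusion with probability at least $1-3/R$ over $\mathcal S$. Fix that realization.

When the first conclusion holds, the risk is exactly $1/2$ and the empirical margin risk equals the training error. Therefore

$$\Delta_\rho(\mathcal S)=\frac1{2m}\sum_x\chi_x\,\mathrm{sgn}\,h_{\mathcal S}(x),\tag{7}$$

where only the $M$ chosen leaves contribute. By Lemma 3(a), $h_{\mathcal S}(x)$ has the sign of $\chi_x$ whenever $|\chi_x|>r$. So each summand is at least $-r$, and it exceeds $3r$ if $|\chi_x|>3r$.

By Lemma 6 of the Appendix, each chosen leaf satisfies

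$$\mathbb P(|\chi_x|\le3r)\le(6r+1)\sqrt{M/m}\le7/R.$$

By Markov's inequality, with probability at least $1-14/R$ at least half of them have $|\chi_x|>3r$. The sum in (7) is then at least $rM$. Since $M\ge m/(2r^2R^2)$, we obtain $\Delta_\rho\ge1/(4rR^2)$. □

This gives our main result.

**Theorem 2.** *Let $m\ge m_0$ and $1\le\rho/c\le\sqrt m/\Lambda_m$. There are a distribution $D$ and a deterministic $c$-stable algorithm such that, with probability at least $1-e^{-\sqrt{\ln m}}$,*

$$\min_{x\in\mathcal X}|h_{\mathcal S}(x)|\ge2\rho\qquad\text{and}\qquad\Delta_\rho(\mathcal S)\ge\frac{c}{\rho\,\Lambda_m}.$$

*Proof.* Apply Lemma 4 with $V=(\rho/c)R^{6J}$, which is in the permitted range. Deleting an example changes $\chi$ by one in $\ell_1$ norm. By Lemma 3(b), it changes $h_{\mathcal S}$ by at most $\rho R^{6J}/V=c$. □

Together with (2), this determines the exponent. If $\rho/c=m^{\beta}$ for a fixed $0\le\beta<1/2$, the worst-case excess at any fixed confidence level is $m^{-\beta+o(1)}$.

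On the event of Theorem 2, deleting fewer than $2\rho/c$ examples changes no prediction anywhere. In particular, the leave-one-out error underestimates the risk by the same amount as the training error. The algorithm depends on $m$, $c$ and $\rho$, and we make no claim that it is efficient.

**Corollary 1.** *Suppose $\rho:=\sqrt{\ln m/(2\gamma)}$ is in the range of Theorem 2. On the event of that theorem, $G_Q$ disagrees with its mean classifier with probability at most $1/m$ at every input, and yet*

$$\mathrm{kl}\big(\widehat{\mathrm{risk}}_{\mathcal S}(G_Q),\mathrm{risk}(G_Q)\big)\ge\frac{\gamma c^2}{\Lambda_m^2\ln m}.$$

*Proof.* The noise at each input has variance $1/\gamma$, so it changes the sign with probability at most $e^{-2\gamma\rho^2}=1/m$. The Gibbs risk is $1/2$, and its empirical counterpart is at most $1/2-\Delta_\rho+1/m$. As $\Delta_\rho\ge1/\sqrt m$, the two differ by at least $\Delta_\rho/2$. Pinsker's inequality gives $\mathrm{kl}\ge\Delta_\rho^2/2$. □

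### 4.2 Tikhonov Regularization

One might hope that an algorithm which is stable because it minimizes a strongly convex objective behaves better. For fixed $\rho/c$ this gives no polynomial gain either. The proof uses the standard interpolation of convex functions by maxima of affine ones (see Taylor et al., 2017).

**Theorem 3.** *Let $m\ge m_0$, $\eta>0$, $c:=1/(2\eta m)$ and $1\le(\rho/c)^2\le\sqrt m/\Lambda_m$. There are a distribution $D$ and a loss $\ell(w,x,y)$, convex and $3$-Lipschitz in $w\in\mathcal H\oplus\mathbb R^{\mathcal X}$, with the following property. On samples of size $m$, the $\mathcal H$-component $h_{\mathcal S}$ of*

$$\operatorname*{argmin}_w\ \frac1m\sum_{i=1}^m\ell(w,X_i,Y_i)+\eta\|w\|^2$$

*is the output of a $c$-stable algorithm, and with probability at least $1-e^{-\sqrt{\ln m}}$,*

$$\min_{x\in\mathcal X}|h_{\mathcal S}(x)|\ge2\rho\qquad\text{and}\qquad\Delta_\rho(\mathcal S)\ge\frac{c^2}{\rho^2\Lambda_m}.$$

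*Proof.* Apply Lemma 4 with $V=16(\rho/c)^2R^{8J}$, and write $h_\chi:=\rho F_{\chi/V}$. This gives the two displayed conclusions. Integer vectors satisfy $\|\chi-\chi'\|_1\le\|\chi-\chi'\|_2^2$, so Lemma 3(c) yields

$$\|h_\chi-h_{\chi'}\|_{\mathcal H}\le2\rho R^{4J}V^{-1/2}\|\chi-\chi'\|_2=\frac c2\|\chi-\chi'\|_2.\tag{8}$$

In particular the algorithm is $c$-stable. It remains to exhibit the loss.

For $w=(h,u)$ define

$$\Gamma(w):=\max_{\chi'}\Big[-\langle h_{\chi'},h\rangle+\frac c2\langle\chi',u\rangle+\frac12\|h_{\chi'}\|_{\mathcal H}^2-\frac{c^2}8\|\chi'\|_2^2\Big],$$

where $\chi'$ ranges over integer vectors with $\|\chi'\|_1\le m$. Put

$$\ell(w,x,y):=-yu_x+\frac{\Gamma(w)}{cm}.$$

Applying (5) with all weights on the leaves, and using Lemma 3(a), we find

$$\|h_0\|_{\mathcal H}\le\rho R^2\sqrt{(J+1)N}\le\rho R^3\sqrt m\le cm.$$

With (8), this shows that each affine piece of $\Gamma$ has gradient of norm at most $2cm$. So $\ell$ is convex and $3$-Lipschitz.

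For a sample with counts $\chi$, the objective multiplied by $cm$ is

$$-c\langle\chi,u\rangle+\Gamma(w)+\tfrac12\|w\|^2.$$

At $w=(h_\chi,c\chi/2)$, the piece of $\Gamma$ indexed by $\chi'$ equals

$$\tfrac12\|h_{\chi'}-h_\chi\|_{\mathcal H}^2-\tfrac{c^2}8\|\chi'-\chi\|_2^2$$

plus a quantity independent of $\chi'$. By (8) the maximum is attained at $\chi'=\chi$. Hence $(-h_\chi,c\chi/2)$ is a subgradient of $\Gamma$ at $w$, and zero is a subgradient of the objective. By strong convexity $w$ is the unique minimizer. □

A polynomial improvement for the SVM must therefore use more than stability, convexity and the form of the regularizer. It could, for instance, use the fact that the loss sees $h$ only through $h(x)$.

## 5 A Logarithmic Gain

We now show that $\Lambda_m$ cannot be replaced by a constant. Like Lever et al. (2010) and Liu et al. (2017), we localize around an expected output. Here the expectation is over a block of the sample, with the rest held fixed; conditioning on blocks is also used by Feldman and Vondrák (2019). We choose the block size so that the spectrum of the data has little mass at the corresponding scale. Write $t_+:=\max(t,0)$.

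**Theorem 4.** *Let $\rho>c$, $m\ge8$ and $k:=\lceil(\rho/c)\ln m\rceil$, and suppose $k^5\le m$. For every kernel with $K(x,x)\le1$, every distribution and every $c$-stable algorithm,*

$$\mathbb E\big[\Delta_\rho(\mathcal S)_+\big]\le\frac{30\,c}{\rho-c}\cdot\frac{\ln k}{\ln m}.$$

*Proof.* Rescale so that $c=1$, and put $\zeta:=\rho-1$. Write $z:=YK(X,\cdot)$ and $z_i:=Y_iK(X_i,\cdot)$. Let $\psi$ equal $1$ on $(-\infty,0]$ and $0$ on $[\zeta,\infty)$, and be linear in between. For $I\subseteq\{1,\dots,m\}$ put

$$A_I:=\mathbb E_z\psi(\langle h_{\mathcal S},z\rangle)-\frac1{|I|}\sum_{i\in I}\psi(\langle h_{\mathcal S},z_i\rangle-1).$$

Then $\Delta_\rho$ is at most the average of $A_I$ over all sets $I$ of any given size. By convexity and exchangeability, $\mathbb E(\Delta_\rho)_+\le\mathbb E(A_I)_+$ for every nonempty $I$.

*Choosing the block.* The operator $\Sigma:=\mathbb E[z\otimes z]$ has trace at most one. Let $L:=\lfloor\ln m/(5\ln k)\rfloor\ge1$. For $1\le j\le L$, let $\Pi_j$ be the spectral projection of $\Sigma$ for the interval $(k^{-5j-2},k^{-5j+3}]$, and set

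$$\tau_j^2:=\mathbb E\|\Pi_jz\|^2,\qquad s_j^2:=\mathbb E\|\Pi_j(h_{\mathcal S}-h_{\mathcal S\setminus1})\|^2.$$

The intervals are disjoint, so $\sum_j\tau_j^2\le1$ and $\sum_js_j^2\le1$. By the Cauchy-Schwarz inequality, some $j$ has $\tau_js_j\le1/L$. Fix this $j$, and take $t:=k^{5j}\le m$ and $I:=\{1,\dots,t\}$.

Let $\bar h$ be the conditional expectation of $h_{\mathcal S}$ given the examples outside $I$, and put $u:=h_{\mathcal S}-\bar h$. Stability gives $\|u\|\le2t$. The Efron-Stein inequality, applied conditionally and in each coordinate, gives

$$\mathbb E\|u\|^2\le t,\qquad\mathbb E\|\Pi_ju\|^2\le ts_j^2.$$

Let $\Pi_-$ be the spectral projection for the eigenvalues at most $1/(k^2t)$, and $\Pi_+$ that for the eigenvalues above $k^3/t$. Then $\Pi_-+\Pi_j+\Pi_+$ is the identity, and $\Pi_+$ has rank at most $t/k^3$.

*Small eigenvalues.* Put $h':=h_{\mathcal S}-\Pi_-u$. For a fresh example, $\mathbb E|\langle\Pi_-u,z\rangle|\le1/k$. For $i\in I$, stability gives

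$$\langle h_{\mathcal S},z_i\rangle-1\le\langle h',z_i\rangle+\langle\Pi_-(h_{\mathcal S\setminus i}-\bar h),z_i\rangle.$$

The vector $h_{\mathcal S\setminus i}-\bar h$ is independent of $z_i$ and has expected norm at most $2\sqrt t$. So the last inner product has expected absolute value at most $2/k$. Define

$$\Psi(h):=\mathbb E_z\psi(\langle h,z\rangle)-\frac1t\sum_{i\in I}\psi(\langle h,z_i\rangle).$$

Since $\psi$ is nonincreasing and $(1/\zeta)$-Lipschitz,

$$\mathbb E(A_I)_+\le\mathbb E\,\Psi(h')_++\frac3{k\zeta}.\tag{9}$$

*The remaining eigenvalues.* Let $\mathcal N$ be a $(1/k)$-net of the ball of radius $2t$ in the range of $\Pi_+$. By the volume bound and $k\ge\ln m$, we may take

$$\ln|\mathcal N|\le\frac t{k^3}\ln(1+4tk)\le\frac{3t}{k^2}.$$

Condition on the examples outside $I$. For $u'\in\mathcal N$ and $r\in\{1,\dots,2t\}$, let $Z(u',r)$ be the supremum of $\Psi(\bar h+u'+v)$ over $v$ in the range of $\Pi_j$ with $\|v\|\le r$. By Lemma 7 of the Appendix, simultaneously for all $u'$ and $r$,

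$$Z(u',r)\le\frac{2r\tau_j}{\zeta\sqrt t}+W,$$

where $W\ge0$ and

$$\mathbb EW\le\sqrt{\frac{\ln(1+2t|\mathcal N|)}{2t}}\le\frac2k.$$

The last step uses $\ln(3t)\le2k\le t/k^2$.

Now $h'=\bar h+\Pi_+u+\Pi_ju$. Replace $\Pi_+u$ by a nearest point of $\mathcal N$, and choose $r$ with $\|\Pi_ju\|\le r\le\|\Pi_ju\|+1$. This gives

$$\Psi(h')\le\frac2{k\zeta}+\frac{2\tau_j(\|\Pi_ju\|+1)}{\zeta\sqrt t}+W.$$

Taking expectations and using (9),

$$\mathbb E(\Delta_\rho)_+\le\frac7{k\zeta}+\frac2k+\frac2{L\zeta}.$$

Finally, $k\ge\max(1,\zeta)\ln m$ and $L\ge\ln m/(10\ln k)$. The right side is thus at most $(9+20\ln k)/(\zeta\ln m)$, and $k\ge3$ completes the proof. □

The threshold $c$ cannot be lowered. Take the uniform distribution on $m^3$ orthonormal inputs, all labelled $+1$, and let $h_{\mathcal S}=c\sum_iK(X_i,\cdot)$. Then $\Delta_\rho\ge1-m^{-2}$ for every $\rho<c$.

For a fixed ratio $\rho/c>1$, Theorems 2 and 4 give

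$$m^{-O(\ln\ln\ln m/\ln\ln m)}\le\sup\mathbb E\big[\Delta_\rho(\mathcal S)_+\big]\le O\Big(\frac{\ln\ln m}{\ln m}\Big),$$

where the supremum is over kernels, distributions and $c$-stable algorithms. Markov's inequality turns the upper estimate into a bound at confidence $1-\delta$, at the price of a factor $1/\delta$. Both estimates are of asymptotic interest only, and the exact rate between them remains open.

## A Technical Lemmas

The three facts below are standard, and we include short proofs.

**Lemma 5.** *Let $U_a$ be finitely many independent exponential variables with rates proportional to a probability vector $(\pi_a)$. For $\epsilon>0$, call $a$ active if $U_a\le e^\epsilon\min_{a'}U_{a'}$. Then $a$ is active with probability at most $e^\epsilon\pi_a$. For every integer $n\ge1$, more than $n$ indices are active with probability at most $\epsilon^n$.*

*Proof.* Rescale so that the rates are $\pi_a$. If $a$ is active, then $e^{-\epsilon}U_a\le\min_{a'\ne a}U_{a'}$. This has probability $e^\epsilon\pi_a/(e^\epsilon\pi_a+1-\pi_a)\le e^\epsilon\pi_a$.

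For the second claim, realize the $U_a$ as the first arrivals of independent Poisson processes. Their superposition has unit rate; call its arrivals $t_1<t_2<\cdots$. If more than $n$ indices are active, then $t_1/t_{n+1}\ge e^{-\epsilon}$. This ratio is distributed as the minimum of $n$ independent uniform variables on $[0,1]$. The probability is therefore at most $(1-e^{-\epsilon})^n\le\epsilon^n$. □

**Lemma 6.** *Let $k$ be binomial with parameters $m$ and $1/M$, and let $\chi$ be a sum of $k$ independent uniform signs. Then $\mathbb P(\chi=j)\le\sqrt{M/m}$ for every integer $j$.*

*Proof.* Given $k$, the probability is at most $2^{-k}\binom{k}{\lfloor k/2\rfloor}\le(k+1)^{-1/2}$. Apply Jensen's inequality and $\mathbb E[1/(k+1)]\le M/(m+1)$. □

**Lemma 7.** *Let $z_1,\dots,z_t$ be independent copies of a random vector $z$ in the unit ball of $\mathcal H$. Let $\psi:\mathbb R\to[0,1]$ be $(1/\zeta)$-Lipschitz, and let $\Pi$ be an orthogonal projection with $\mathbb E\|\Pi z\|^2=\tau^2$. For fixed $h\in\mathcal H$ and $r>0$ put*

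$$Z:=\sup_{v=\Pi v,\ \|v\|\le r}\Big[\mathbb E_z\psi(\langle h+v,z\rangle)-\frac1t\sum_{i=1}^t\psi(\langle h+v,z_i\rangle)\Big].$$

*Then $\mathbb EZ\le2r\tau/(\zeta\sqrt t)$. For any $M$ variables $Z_1,\dots,Z_M$ of this form,*

$$\mathbb E\max_l\,(Z_l-\mathbb EZ_l)_+\le\sqrt{\frac{\ln(M+1)}{2t}}.$$

*Proof.* Let $\epsilon_i$ be independent uniform signs. Symmetrization and contraction (see Boucheron et al., 2013) give

$$\mathbb EZ\le\frac{2r}{\zeta t}\,\mathbb E\Big\|\sum_i\epsilon_i\Pi z_i\Big\|\le\frac{2r\tau}{\zeta\sqrt t}.$$

Changing one $z_i$ changes $Z$ by at most $1/t$. The bounded differences inequality therefore gives $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2/(8t)}$ for $\lambda>0$. By Jensen's inequality, the expected maximum is at most $\lambda^{-1}\ln(M+1)+\lambda/(8t)$. Optimizing over $\lambda$ finishes the proof. □
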